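# ON LOCAL QUADRATIC CONVERGENCE OF INTERIOR-POINT ℓ₂-PENALTY METHODS, UNIFORMLY IN THE BARRIER PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Goldfarb proved that, under linear independence, strict complementarity and second-order sufficiency, their interior-point ℓ₂-penalty method converges Q-quadratically to the solution of a barrier subproblem from points within $o(\mu)$ of it, where $\mu$ is the barrier parameter. We modify the local step so that the radius of this region and the rate constant are both independent of $\mu$, for all small $\mu$. The steps strictly satisfy the inequality constraints and never increase the merit function. We assume Lipschitz Hessians, independent equality constraint gradients, the strong second-order sufficient condition at a limit point of the barrier trajectory, and a bounded, sufficiently large penalty parameter. Neither strict complementarity nor a constraint qualification for the inequalities is needed. A step takes one matrix factorization if the multiplier is unique and at most four otherwise. Without strict complementarity it also solves up to two convex problems with one variable per weakly active constraint. With a suitable rule for decreasing $\mu$, the outer iterates converge Q-quadratically as well.

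**Key words.** nonlinear programming, interior-point method, ℓ₂-penalty method, radius of convergence, degeneracy, quadratic convergence

## 1. Introduction.

This paper concerns the nonlinear program

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad c(x)\ge 0,\quad g(x)=0,$$

where $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $g:\Re^n\to\Re^p$ are twice continuously differentiable and $m\ge1$. Its Lagrangian is $\mathcal L(x,u,v)=f(x)-c(x)^\top u+g(x)^\top v$. We write $z=(x,u,v)$ and call $z$ *interior* if $c(x)>0$ and $u>0$.

The quasi-feasible method of Chen and Goldfarb [5, 6] generates interior points. For each barrier parameter $\mu>0$ it approximately solves

$$\mathcal R_\mu(z)=\begin{bmatrix}\nabla_x\mathcal L(z)\\ \operatorname{diag}(c(x))u-\mu e\\ g(x)\end{bmatrix}=0,\tag{1.1}$$

where $e$ is the vector of ones. It uses perturbed Newton steps and a line search on

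$$\Phi_{\mu,r}(x)=f(x)-\mu\sum_{i=1}^m\ln c_i(x)+r\|g(x)\|.\tag{1.2}$$

The local theory in [6] rests on four *standard assumptions* at a KKT point $z^*$: Lipschitz Hessians, linear independence of the active gradients, second-order sufficiency and strict complementarity. For small fixed $\mu$, the iterates converge Q-quadratically to the solution $z(\mu)$ of (1.1) once they are within $o(\mu)$ of it [6, Theorem 4.7]. The outer iterates converge Q-superlinearly if $\mu$ decreases at a suitable rate [6, Theorem 4.8].

Other analyses of barrier subproblems also give regions that shrink with $\mu$. For the primal Newton/log-barrier method, Wright [17] obtains the radius $\mathcal O(\mu^\sigma)$ for any $\sigma\in(1,2]$. For bound constraints, Dezfulian and Wächter [7] obtain constants independent of $\mu$, but in a norm that divides each coordinate by its value at the barrier minimizer. Under the standard assumptions, the pure Newton method for (1.1) does have a radius bounded away from zero; see Villalobos, Tapia and Zhang [15] and also [6, Theorem 2.1]. Its iterates, however, need not be interior or decrease (1.2). Example 1 in Section 5 shows that enforcing interiority by backtracking can cost of order $\mu^{-1/2}$ iterations.

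More is known about the limit $\mu\to0$. Quadratic convergence is proved in [20] under the standard assumptions and in [14] for dependent constraints with strict complementarity. General parameter sequences and the acceptance of unit steps are studied in [1, 2]. A non-interior method that needs only second-order sufficiency is given in [18]. Wright and Orban [19] describe the barrier minimizers under the Mangasarian–Fromovitz constraint qualification (MFCQ), including their distance of order $\sqrt\mu$ from the solution when strict complementarity fails. We know of no earlier result for (P) that combines interior iterates and monotonicity of the merit function with a quadratic estimate uniform in $\mu$.

For a KKT point $z^*=(x^*,u^*,v^*)$, put

$$\mathcal P=\{i:u_i^*>0\},\qquad \mathcal D=\{i:u_i^*=c_i(x^*)=0\},\qquad \mathcal N=\{i:c_i(x^*)>0\}.$$

**Assumption A.**

**A1.** The Hessians of $f$, $c_i$ and $g_i$ are Lipschitz continuous near $x^*$.

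**A2.** The matrix $\nabla g(x^*)$ has full column rank, and there are positive $\mu_j\to0$ and interior points $z_j\to z^*$ with $\mathcal R_{\mu_j}(z_j)=o(\mu_j)$.

**A3.** The strong second-order sufficient condition holds: $d^\top\nabla^2_{xx}\mathcal L(z^*)d>0$ for all $d\neq0$ with $\nabla c_{\mathcal P}(x^*)^\top d=0$ and $\nabla g(x^*)^\top d=0$.

The second part of A2 says that $z^*$ is a limit of approximate barrier solutions. By Lemma 2.1 below, A2 follows from A3 when the multiplier at $x^*$ is unique. Hence the standard assumptions imply Assumption A. Likewise, if A1 and the MFCQ hold and every multiplier satisfies A3, then some multiplier satisfies Assumption A.

Our main result (Theorems 2.11 and 4.3) replaces $o(\mu)$ by a constant. Let Assumption A hold and let $r$ lie in a compact interval above $\|v^*\|$. We construct a step $z\mapsto z^+$ and find $\rho,\bar\mu,C>0$ such that, for all $\mu\in(0,\bar\mu]$ and all interior $z$ with $\|z-z(\mu)\|\le\rho$,

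$$z^+\text{ is interior},\qquad \Phi_{\mu,r}(x^+)\le\Phi_{\mu,r}(x),\qquad \|z^+-z(\mu)\|\le C\|z-z(\mu)\|^2.\tag{1.3}$$

No centrality is required of $z$, and there is no backtracking. Either the full step is taken, or $x$ is already accurate to second order and only the multipliers change. Under the standard assumptions the step costs one factorization and two solves, against one factorization and three solves in [6]. As a consequence of (1.3), $\mu$ may be reduced by an arbitrary factor, and the overall rate can be made Q-quadratic (Theorem 4.4).

Norms are Euclidean, and inverses of vectors are taken componentwise. For positive quantities, $a=\Theta(b)$ means $a=\mathcal O(b)$ and $b=\mathcal O(a)$.

Section 2 proves (1.3), and Section 3 draws the consequences for changing $\mu$. Section 4 embeds the step in the method of [6]. Section 5 contains examples.

## 2. Local analysis for a fixed μ.

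We begin by justifying A2 with the classical argument of [9]. Recall that A3 makes $x^*$ a strict local minimizer and that uniqueness of the multiplier implies the MFCQ.

**LEMMA 2.1.** *If $x^*$ is a strict local minimizer of (P) satisfying the MFCQ, then A2 holds for at least one multiplier.*

*Proof.* Let $X$ be a closed ball about $x^*$ in which $x^*$ is the only feasible minimizer of $f$. By the MFCQ, $x^*$ lies in the closure of $X'=\{x\in X:g(x)=0,\ c(x)>0\}$. The function $\Phi_{\mu,0}$ has compact level sets in $X'$, so it has a minimizer $x_\mu$ there. Since $c$ is bounded on $X$, we have $f(x_\mu)\le\Phi_{\mu,0}(x')+\mathcal O(\mu)$ for each $x'\in X'$. Thus $\limsup_{\mu\to0}f(x_\mu)\le f(x^*)$ and $x_\mu\to x^*$. For small $\mu$, the matrix $\nabla g(x_\mu)$ has full rank, so $x_\mu$ extends to an interior solution of (1.1). The multipliers are bounded by the MFCQ, and we take a convergent subsequence. □

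In the rest of this section and in Section 3, Assumption A holds and $r\in[r_1,r_2]$, where $r_1>\|v^*\|$. All statements are for $\|z-z^*\|$ and $\mu$ sufficiently small. *These two thresholds and all order constants are independent of $z$, $\mu$ and $r$.*

Put $h=(-c_{\mathcal P},g)$ and $\lambda=(u_{\mathcal P},v)$, and order the variables as $z=(x,\lambda,u_{\mathcal D},u_{\mathcal N})$. Let

$$A=\nabla h(x^*),\qquad J=\nabla c_{\mathcal D}(x^*),\qquad H=\nabla^2_{xx}\mathcal L(z),\qquad H^*=\nabla^2_{xx}\mathcal L(z^*).$$

Let $\Pi$ be the orthogonal projector onto $\{\xi:A\xi=0\}$, so that $A\Pi=0$ and $\Pi A^\top=0$. Define $Qz=(0,\Pi\lambda,0,0)$, $\Pi'=I-\Pi$ and $Q'=I-Q$.

We use A3 in two forms. First, by Finsler's lemma and continuity, there are $K_0,\gamma_0>0$ with

$$H+K_0\nabla h(x)\nabla h(x)^\top\succeq\gamma_0I.\tag{2.1}$$

Second, for $\Gamma$ in a compact set of positive definite diagonal matrices,

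$$\Pi\xi=0\ \Longrightarrow\ \|(d,\xi,s)\|=\mathcal O\big(\|(H^*d+A\xi-Js,\ A^\top d,\ J^\top d+\Gamma s)\|\big).\tag{2.2}$$

Indeed, if the right side vanishes, then $d^\top H^*d+s^\top\Gamma s=0$. This gives $d=0$, $s=0$ and then $\xi=0$. Compactness makes the constant uniform.

We measure residuals with the smoothing function of [4],

$$\phi_\mu(a,b)=a+b-\sqrt{(a-b)^2+4\mu}.$$

It vanishes exactly when $a,b\ge0$ and $ab=\mu$. It is Lipschitz with constant 2, and $|\phi_\mu-\phi_\nu|\le2|\sqrt\mu-\sqrt\nu|$. Set

$$F_\mu(z)=\big(\nabla_x\mathcal L(z),\ (\phi_\mu(c_i(x),u_i))_{i=1}^m,\ g(x)\big),\qquad \delta=\|F_\mu(z)\|,\qquad \Delta=\|F_0(z)\|.$$

Let $\Lambda$ be the set of multipliers at $x^*$. Near any KKT point satisfying the second-order sufficient condition, and with no constraint qualification, one has [10], [11, Section 1.3]

$$\|x-x^*\|+\operatorname{dist}((u,v),\Lambda)=\mathcal O(\Delta).\tag{2.3}$$

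**LEMMA 2.2.** *We have $\|Q'(z-z^*)\|=\mathcal O(\Delta)$ and $\Delta=\mathcal O(\|Q'(z-z^*)\|)$. The multiplier at $x^*$ is unique if and only if $Q=0$.*

*Proof.* The points in A2 satisfy $F_0(z_j)=\mathcal O(\sqrt{\mu_j})$, so $x_j-x^*=\mathcal O(\sqrt{\mu_j})$ by (2.3). Hence $\mathcal L(x_j,u',v')=f(x^*)+\mathcal O(\mu_j)$ for each fixed $(u',v')\in\Lambda$. Subtracting the same relation for $(u^*,v^*)$ and using $g(x_j)=o(\mu_j)$ gives

$$c(x_j)^\top u'=c(x_j)^\top u^*+\mathcal O(\mu_j).$$

Since $c_i(x_j)=(1+o(1))\mu_j/u_{j,i}$, the right side is $\mathcal O(\mu_j)$, and so $u'_i/u_{j,i}$ is bounded for every $i$. Thus $u'_i=0$ for $i\notin\mathcal P$, and $\{x^*\}\times\Lambda\subseteq z^*+\operatorname{range}Q$. Conversely, all points of $z^*+\operatorname{range}Q$ near $z^*$ are KKT points. The claims follow from (2.3) and the Lipschitz continuity of $F_0$. □

At an interior point $\Delta>0$. Lemma 2.2 therefore shows that the index sets can be computed, as in [8], from

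$$\mathcal N=\{i:c_i(x)>\sqrt\Delta\},\qquad \mathcal P=\{i\notin\mathcal N:u_i>\sqrt\Delta\}.\tag{2.4}$$

We next rescale (1.1) so that it remains regular as $\mu\to0$. Write it as $E_\mu(z)=0$, where

$$E_\mu(z)=\big(\nabla_x\mathcal L(z),\ \ h(x)+\mu(u_{\mathcal P}^{-1},0),\ \ \mu u_{\mathcal D}^{-1}-c_{\mathcal D}(x),\ \ u_{\mathcal N}-\mu c_{\mathcal N}(x)^{-1}\big).$$

For $\alpha=\sqrt\mu$ define

$$T_\alpha=Q+\alpha Q',\qquad \Psi_\alpha(\omega)=\alpha^{-2}T_\alpha E_{\alpha^2}(z^*+T_\alpha\omega).$$

Thus $\omega=(y,\zeta,s,t)$ corresponds to

$$x=x^*+\alpha y,\qquad \lambda=\lambda^*+\Pi\zeta+\alpha\Pi'\zeta,\qquad u_{\mathcal D}=\alpha s,\qquad u_{\mathcal N}=\alpha t.\tag{2.5}$$

**LEMMA 2.3.** *There is a point $\omega^*=(y^*,\zeta^*,s^*,0)$ with $\Pi\zeta^*=0$, $s^*>0$ and*

$$H^*y^*+A\zeta^*-Js^*=0,\qquad A^\top y^*=0,\qquad J^\top y^*=(s^*)^{-1},\tag{2.6}$$

*and a closed ball $\mathcal W$ about $\omega^*$, such that the following holds for all small $\alpha>0$. On $\mathcal W$, the Jacobian $\Psi'_\alpha$ is Lipschitz and has a bounded inverse, uniformly in $\alpha$. The map $\Psi_\alpha$ has exactly one zero $\omega(\alpha)$ in $\mathcal W$, and $\omega(\alpha)=\omega^*+\mathcal O(\alpha)$.*

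*Proof.* For each component $k$ of $f,c,g$, put

$$k_\alpha(y)=\alpha^{-2}\big(k(x^*+\alpha y)-k(x^*)-\alpha\nabla k(x^*)^\top y\big),\qquad k_0(y)=\tfrac12y^\top\nabla^2k(x^*)y.$$

Since $\nabla^2k_\alpha(y)=\nabla^2k(x^*+\alpha y)$, A1 shows that on bounded sets these Hessians are uniformly Lipschitz and $k_\alpha-k_0=\mathcal O(\alpha)$ in the $C^2$ norm. Let $\mathcal L_\alpha$ be the Lagrangian formed from $f_\alpha,c_\alpha,g_\alpha$. With $x,u,v$ given by (2.5), substitution yields

$$\Psi_\alpha(\omega)=\begin{bmatrix}\nabla_y\mathcal L_\alpha(y,u,v)+A\zeta-Js-\nabla c_{\mathcal N}(x^*)t\\ A^\top y+(\Pi+\alpha\Pi')\big(h_\alpha(y)+(u_{\mathcal P}^{-1},0)\big)\\ s^{-1}-J^\top y-\alpha\,(c_\alpha)_{\mathcal D}(y)\\ t-\alpha\,c_{\mathcal N}(x)^{-1}\end{bmatrix}.$$

This formula also defines $\Psi_0$. On compact convex sets where $s>0$ and $(\lambda^*+\Pi\zeta)_{\mathcal P}>0$, it shows that $\Psi'_\alpha$ is uniformly Lipschitz and that $\Psi_\alpha-\Psi_0=\mathcal O(\alpha)$ in the $C^1$ norm.

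For the sequence in A2, let $\alpha_j=\sqrt{\mu_j}$ and $\omega_j=T_{\alpha_j}^{-1}(z_j-z^*)$. This sequence is bounded by Lemma 2.2, and $Q\omega_j\to0$. For $i\in\mathcal D$ we have $s_{j,i}\,c_i(x_j)/\alpha_j\to1$ and $c_i(x_j)=\mathcal O(\alpha_j)$, so $s_{j,i}$ is bounded away from zero. The third block of $E_{\mu_j}(z_j)$ is therefore $o(\alpha_j)$, and the other blocks are $o(\mu_j)$. Hence $\Psi_{\alpha_j}(\omega_j)\to0$. A limit point $\omega^*$ satisfies $\Psi_0(\omega^*)=0$, $\Pi\zeta^*=0$ and $s^*>0$. This gives $t^*=0$ and (2.6), the middle equation being the $\Pi'$ part of the second block.

Suppose $\Psi_0'(\omega^*)(d,\xi,s,t)=0$, and put $\eta=\Pi\xi$. Then $t=0$, $A^\top d=0$, $(J^\top d)_i=-s_i/(s_i^*)^2$, and

$$H^*d+\sum_i\eta_i\nabla^2h_i(x^*)y^*+A\xi-Js=0,\qquad \sum_i\eta_i\,d^\top\nabla^2h_i(x^*)y^*=\sum_{i\in\mathcal P}\frac{\eta_i^2}{(u_i^*)^2}.$$

The last equation is the second block multiplied by $\eta^\top$. Multiplying the first by $d^\top$ gives

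$$d^\top H^*d+\sum_{i\in\mathcal P}\frac{\eta_i^2}{(u_i^*)^2}+\sum_{i\in\mathcal D}\frac{s_i^2}{(s_i^*)^2}=0.$$

By A3, $d$, $\eta_{\mathcal P}$ and $s$ vanish. Since $A\eta=0$ and $\nabla g(x^*)$ has full rank, $\eta=0$. Then $A\xi=0$, so $\xi=\eta=0$.

Thus $\Psi'_0(\omega^*)$ is nonsingular. On a small ball $\mathcal W$ and for small $\alpha$, the map $\omega\mapsto\omega-\Psi_0'(\omega^*)^{-1}\Psi_\alpha(\omega)$ has a derivative of norm at most $\frac12$ and moves $\omega^*$ by $\mathcal O(\alpha)$. The contraction principle completes the proof. □

We define $z(\mu)=z^*+T_\alpha\omega(\alpha)$, which is an interior solution of (1.1), and abbreviate

$$\bar z=z(\mu),\qquad \bar c=c(\bar x),\qquad \tau=\|z-\bar z\|,\qquad \tau_x=\|x-\bar x\|.$$

Then $\delta=\mathcal O(\tau)$ and

$$\bar z-z^*=\mathcal O(\sqrt\mu),\qquad \bar c_i=\Theta(\mu)\ \ (i\in\mathcal P),\qquad \bar c_i,\bar u_i=\Theta(\sqrt\mu)\ \ (i\in\mathcal D).\tag{2.7}$$

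We also record the implication

$$s\ge0,\quad \xi=\mathcal O(\|s\|),\quad Hd+\nabla h(x)\xi-\nabla c_{\mathcal D}(x)s=\mathcal O(\|d\|)\ \Longrightarrow\ s=\mathcal O(\|d\|).\tag{2.8}$$

To see this, multiply by $(y^*)^\top$ and note from (2.6) that $\nabla h(x)^\top y^*\to0$ and $\nabla c_{\mathcal D}(x)^\top y^*\to(s^*)^{-1}>0$ as $x\to x^*$.

The following error bound holds on a neighborhood that does not shrink with $\mu$.

**LEMMA 2.4.** *We have $\|Q'(z-\bar z)\|=\mathcal O(\delta+\sqrt\mu\,\|Q(z-\bar z)\|)$. In particular,*

$$\|T_\alpha^{-1}(z-\bar z)\|=\mathcal O(\delta/\sqrt\mu+\tau),\tag{2.9}$$

*and $\tau=\mathcal O(\delta)$ if the multiplier is unique. The point $\bar z$ is the only interior solution of (1.1) in a fixed neighborhood of $z^*$.*

*Proof.* If the first claim fails, there are sequences $z\to z^*$ and $\mu\to0$ along which $\vartheta=\|Q'(z-\bar z)\|>0$ and $\delta+\alpha\|Q(z-\bar z)\|=o(\vartheta)$. Lemma 2.2 and (2.7) give $\vartheta=\mathcal O(\Delta+\alpha)=\mathcal O(\delta+\alpha)$, so $\vartheta=\mathcal O(\alpha)$. We may assume that $Q'(z-\bar z)/\vartheta$ tends to a unit vector $(d,\xi,s,t)$, with $\Pi\xi=0$. By the mean value theorem,

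$$o(\vartheta)=\phi_\mu(c_i(x),u_i)=(1-\beta_i)(c_i(x)-\bar c_i)+(1+\beta_i)(u_i-\bar u_i),\qquad \beta_i=\frac{\theta_i}{\sqrt{\theta_i^2+4\mu}},$$

where $\theta_i$ lies between $c_i(x)-u_i$ and $\bar c_i-\bar u_i$.

For $i\in\mathcal N$ we have $\beta_i\to1$, so $t=0$. For $i\in\mathcal P$ we have $1+\beta_i=\mathcal O(\mu)$ and $\mu|u_i-\bar u_i|=o(\vartheta)$. Together with $g(x)=o(\vartheta)$, this gives $A^\top d=0$. For $i\in\mathcal D$ we have $\theta_i=\mathcal O(\alpha)$, so $\beta_i$ stays in a compact subset of $(-1,1)$. Along a subsequence we obtain $J^\top d+\Gamma s=0$ for a positive definite diagonal $\Gamma$.

Finally, $\nabla h(\bar x)\Pi=\mathcal O(\alpha)$, so $\nabla h(\bar x)\Pi(\lambda-\bar\lambda)=o(\vartheta)$. Dividing $\nabla_x\mathcal L(z)-\nabla_x\mathcal L(\bar z)$ by $\vartheta$ therefore gives $H^*d+A\xi-Js=0$ in the limit. This contradicts (2.2).

The next two claims are immediate. If $\delta=0$, then (2.9) places $T_\alpha^{-1}(z-z^*)$ in $\mathcal W$, and Lemma 2.3 gives $z=\bar z$. □

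To study the merit function, let $V(x)=\Phi_{\mu,r}(x)-\Phi_{\mu,r}(\bar x)$ and $\chi(s)=s-1-\ln s$. Integrating $\chi'(s)=(s-1)/s$ gives

$$\frac{(s-1)^2}{2\max\{1,s\}}\le\chi(s)\le\frac{(s-1)^2}{2\min\{1,s\}}.\tag{2.10}$$

**LEMMA 2.5.** *There is a constant $\gamma>0$ such that, for $x$ near $x^*$ with $c(x)>0$,*

$$\gamma\|x-\bar x\|^2\le V(x)\le\mathcal O\big(\|x-\bar x\|^2+\|g(x)\|\big)+\mu\sum_{i\in\mathcal P\cup\mathcal D}\chi\big(c_i(x)/\bar c_i\big).$$

*Proof.* Since $\bar u_i\bar c_i=\mu$ and $g(\bar x)=0$,

$$V(x)=\big[\mathcal L(x,\bar u,\bar v)-\mathcal L(\bar z)\big]+\mu\sum_{i=1}^m\chi\big(c_i(x)/\bar c_i\big)+\big[r\|g(x)\|-\bar v^\top g(x)\big].$$

With $d=x-\bar x$, the first bracket is $\frac12d^\top H^*d+o(\|d\|^2)$ as $(x,\mu)\to(x^*,0)$. The terms with $i\in\mathcal N$ are $\mathcal O(\|d\|^2)$, which gives the upper bound.

All terms of the sum are nonnegative. By (2.10), a term with $i\in\mathcal P$ is at least

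$$\frac{\bar u_i\,(c_i(x)-\bar c_i)^2}{2\max\{c_i(x),\bar c_i\}}\ge\frac{K_0}2(c_i(x)-\bar c_i)^2.$$

The last bracket is at least $(r_1-\|\bar v\|)\|g(x)\|\ge\frac12K_0\|g(x)\|^2$. Hence $V(x)\ge\frac12d^\top(H^*+K_0AA^\top)d+o(\|d\|^2)$, and (2.1) applies. □

Our steps treat the complementarity equations for $\mathcal D$ through an auxiliary problem in $|\mathcal D|$ variables:

$$\text{find } s>0\text{ with }\ |s_i(Gs+q)_i-1|\le\kappa,\quad i\in\mathcal D.\tag{2.11}$$

It is absent under strict complementarity. We solve it by the damped Newton method, started at $e$, for $\psi(s)=\frac12s^\top Gs+q^\top s-\sum_i\ln s_i$.

**LEMMA 2.6.** *Let $G$ be symmetric positive semidefinite, let $G$ and $q$ be $\mathcal O(1)$, and let $\|s\|^2=\mathcal O(s^\top Gs)$ for $s\ge0$. For $\kappa\in(0,\frac14]$, the method solves (2.11) in at most $\log_2\log_2(1/\kappa)+\mathcal O(1)$ steps, and the components of its output are $\Theta(1)$.*

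*Proof.* The function $\psi$ is self-concordant. Let $\eta=(\nabla\psi^\top(\nabla^2\psi)^{-1}\nabla\psi)^{1/2}$. The Newton step with step size $1/(1+\eta)$ stays in the domain, lowers $\psi$ by at least $\eta-\ln(1+\eta)$, and gives $\eta^+\le2\eta^2$ [12, Chapter 5]. By the hypotheses, $\{s:\psi(s)\le\psi(e)\}$ lies in a fixed compact subset of the open orthant, and $\psi(e)-\inf\psi=\mathcal O(1)$. So $\eta\le\frac14$ after $\mathcal O(1)$ steps, and from then on $2\eta^+\le(2\eta)^2$. On the compact set, $s_i(Gs+q)_i-1=s_i\,\partial_i\psi(s)=\mathcal O(\eta)$. □

From now on $z$ is interior and $\delta>0$. We give two procedures for computing a trial point $\widehat z$. The first is for a unique multiplier. Given vectors $a$ and $b$, consider the following equations in $(d,u^+,v^+)$, where $w=a+\nabla c(x)^\top d$:

$$\begin{aligned}&Hd+\nabla_x\mathcal L(x,u^+,v^+)=0,&&b+\nabla g(x)^\top d=0,\\ &w_i=\mu\,\frac{2u_i-u_i^+}{u_i^2}\quad(i\in\mathcal P),\qquad&&u_i^+=\mu\,\frac{2c_i(x)-w_i}{c_i(x)^2}\quad(i\in\mathcal N).\end{aligned}\tag{2.12}$$

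For each value of $u^+_{\mathcal D}$ this is a square linear system whose matrix does not depend on $a$, $b$ or $u^+_{\mathcal D}$. Its solution gives $w_{\mathcal D}=q+Gu_{\mathcal D}^+$ for some $q$ and $G$. Put $\nu=\max\{\mu,\delta^4\}$, solve (2.11) with the data $G$, $q/\sqrt\nu$ and $\kappa=\delta^2$, and set $u_{\mathcal D}^+=\sqrt\nu\,s$. Then

$$|w_iu_i^+-\nu|\le\delta^2\nu,\qquad i\in\mathcal D.\tag{2.13}$$

Denote the resulting point $(x+d,u^+,v^+)$ by $z[a,b]$.

**Procedure I.** Let $\widetilde d$ be the primal step of $z[c(x),g(x)]$, and let $\pi=\delta\|\widetilde d\|^{3/2}$. Return

$$\widehat z=z\big[\,c(x+\widetilde d)-\nabla c(x)^\top\widetilde d-\pi e,\ \ g(x+\widetilde d)-\nabla g(x)^\top\widetilde d\,\big].$$

This takes one factorization, $|\mathcal D|+2$ solves and two problems (2.11). Shifting a second-order correction into the feasible region is an idea from the feasible SQP method of Panier and Tits [13].

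**LEMMA 2.7.** *Suppose the multiplier is unique, $a=c(x)+\mathcal O(\delta^2)$ and $b=g(x)+\mathcal O(\delta^2)$. Then $z[a,b]$ is well defined, $u^+>0$, $w>0$, and*

$$z[a,b]-\bar z=\mathcal O(\delta^2),\qquad \mu\chi(w_i/\bar c_i)=\mathcal O(\delta^4)\quad(i\in\mathcal P\cup\mathcal D).$$

*Proof.* Here $A$ has full column rank and $\tau=\Theta(\delta)$. In the limit $(z,\mu)\to(z^*,0)$, the homogeneous form of (2.12) with $u^+_{\mathcal D}=0$ becomes $u^+_{\mathcal N}=0$, $A^\top d=0$, $H^*d+A\lambda^+=0$. By A3 this has only the zero solution. So the matrix of (2.12) has a uniformly bounded inverse.

We check the hypotheses of Lemma 2.6. Let $d=Zs$ be the primal part of the solution of the homogeneous system with $u^+_{\mathcal D}=s$. Then $\nabla g(x)^\top Z=0$, and eliminating $u_{\mathcal P}^+$ and $u^+_{\mathcal N}$ gives

$$G=\nabla c_{\mathcal D}(x)^\top Z=Z^\top\Big(H+\sum_{i\in\mathcal P}\frac{u_i^2}{\mu}\nabla c_i\nabla c_i^\top+\sum_{i\in\mathcal N}\frac{\mu}{c_i^2}\nabla c_i\nabla c_i^\top\Big)Z,$$

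with all functions evaluated at $x$. Thus $G$ is bounded and symmetric, and $s^\top Gs\ge\gamma_0\|Zs\|^2$ by (2.1). The homogeneous solution has $\lambda^+=\mathcal O(\|s\|)$ and $u^+_{\mathcal N}=\mathcal O(\|Zs\|)$, so (2.8) gives $s=\mathcal O(\|Zs\|)$ for $s\ge0$.

The vector $(x^*-x,u^*,v^*)$ satisfies (2.12) up to a residual $\mathcal O(\|z-z^*\|^2+\delta^2+\mu)=\mathcal O(\delta^2+\mu)$. Hence the solution for $u_{\mathcal D}^+=0$ differs from it by $\mathcal O(\delta^2+\mu)$, and

$$q=\mathcal O(\delta^2+\mu)=\mathcal O(\sqrt\nu).$$

Lemma 2.6 now applies. It gives $u_i^+,w_i=\Theta(\sqrt\nu)$ for $i\in\mathcal D$, and the point $z'=z[a,b]$ satisfies $z'-z^*=\mathcal O(\sqrt\nu)$. Positivity of the other components of $u^+$ and $w$ follows from this estimate and (2.12).

Next we bound $F_\mu(z')$. The second line of (2.12) gives

$$w_i-\frac{\mu}{u_i^+}=-\frac{\mu(u_i^+-u_i)^2}{u_i^2u_i^+}\quad(i\in\mathcal P),\qquad u_i^+-\frac\mu{w_i}=-\frac{\mu(w_i-c_i(x))^2}{c_i(x)^2w_i}\quad(i\in\mathcal N).$$

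For $i\in\mathcal D$, (2.13) and $0\le\sqrt\nu-\sqrt\mu\le\delta^2$ give

$$|\phi_\mu(w_i,u_i^+)|\le2\Big|\sqrt{w_iu_i^+}-\sqrt\mu\Big|=\mathcal O(\delta^2).$$

Also $c(x+d)=w+\mathcal O(\|d\|^2+\delta^2)$. Taylor's theorem for the remaining rows yields $F_\mu(z')=\mathcal O(\|z'-z\|^2+\delta^2)$. By Lemma 2.4, $\|z'-\bar z\|=\mathcal O(\|z'-\bar z\|^2+\delta^2)$. Since $z'-\bar z=\mathcal O(\sqrt\nu)$ is small, the first estimate follows.

For $i\in\mathcal P$,

$$\frac{w_i}{\bar c_i}=1-\frac{(u_i-\bar u_i)^2+\bar u_i(u_i^+-\bar u_i)}{u_i^2}=1+\mathcal O(\delta^2).$$

For $i\in\mathcal D$, the ratio $w_i/\bar c_i$ is bounded away from zero, $w_i-\bar c_i=\mathcal O(\delta^2)$, and $\bar c_i^2=\Theta(\mu)$. In both cases (2.10) gives the second estimate. □

**LEMMA 2.8.** *Suppose the multiplier is unique. Procedure I gives $\widehat u>0$ and $\widehat z-\bar z=\mathcal O(\tau^2)$. Moreover, there is a constant $K\ge1$ such that*

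$$\tau_x\ge K\tau^2\ \Longrightarrow\ c(\widehat x)>0\ \text{ and }\ V(\widehat x)=\mathcal O(\tau\,\tau_x^{3/2}).\tag{2.14}$$

*Proof.* Lemma 2.7 gives $\widetilde d=\bar x-x+\mathcal O(\delta^2)=\mathcal O(\delta)$. The lemma therefore applies to the second system too, which proves the first two claims. Let $\widehat d$ and $\widehat w$ belong to that system. Then $\widehat d-\widetilde d=\mathcal O(\tau^2)$.

Let $\tau_x\ge K\tau^2$ with $K$ large. With constants independent of $K$, we have $\|\widetilde d\|=\Theta(\tau_x)$ and $\pi=\Theta(\tau\tau_x^{3/2})$. Expanding about $x+\widetilde d$ gives

$$c(\widehat x)=c(x+\widetilde d)+\nabla c(x)^\top(\widehat d-\widetilde d)+\mathcal O(\tau^2\tau_x)=\widehat w+\pi e+\mathcal O(\tau^2\tau_x),$$

and in the same way $g(\widehat x)=\mathcal O(\tau^2\tau_x)$. Now $\tau^2\tau_x/\pi=\mathcal O(K^{-1/2})$. For $K$ large enough, therefore,

$$0<\widehat w\le c(\widehat x)\le\widehat w+2\pi e,\qquad\|g(\widehat x)\|\le\pi.$$

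Since $\chi'\le1$, we have $\mu\chi(c_i(\widehat x)/\bar c_i)\le\mu\chi(\widehat w_i/\bar c_i)+2\pi\bar u_i$. Lemmas 2.5 and 2.7 give $V(\widehat x)=\mathcal O(\tau^4+\pi)=\mathcal O(\tau\tau_x^{3/2})$. □

When the multiplier is not unique, the matrix of (2.12) becomes singular in the limit. The second procedure first moves into the region where Lemma 2.3 controls Newton's method. It uses a matrix of the kind found in stabilized SQP [16]:

$$\mathcal M=\begin{bmatrix}H&\nabla h(x)\\ \nabla h(x)^\top&-\Delta I\end{bmatrix},\qquad S(x',\lambda')=\begin{bmatrix}\nabla f(x')+\nabla h(x')\lambda'\\ h(x')\end{bmatrix}.$$

**Procedure II.** If $\delta\le\mu$, set $\nu=\mu$ and $z^\circ=z$, and go to (c). Otherwise set $\nu=\max\{\mu,\Delta^4\}$ and begin at (a).

(a) From $(x^0,\lambda^0)=(x,\lambda)$, compute $(x^{l+1},\lambda^{l+1})=(x^l,\lambda^l)-\mathcal M^{-1}S(x^l,\lambda^l)$ for $l=0,1$.

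(b) Solve $\mathcal M\begin{bmatrix}Z\\Y\end{bmatrix}=\begin{bmatrix}\nabla c_{\mathcal D}(x)\\0\end{bmatrix}$. Find $s$ from (2.11) with $G=\nabla c_{\mathcal D}(x)^\top Z$, $q=0$ and $\kappa=\Delta$. Set

$$z^\circ=(x^2,\lambda^2,0,0)+\sqrt\nu\,(Zs,Ys,s,0).$$

(c) Take three Newton steps for $E_\nu=0$ from $z^\circ$, and return the result $\widehat z$.

This takes at most four factorizations, $|\mathcal D|+5$ solves and one problem (2.11).

**LEMMA 2.9.** *Steps (a) and (b) are well defined, and their output satisfies*

$$T_{\sqrt\nu}^{-1}(z^\circ-z^*)=\omega^*+\mathcal O(\|z-z^*\|+\sqrt\nu).$$

*Proof.* By Lemma 2.2, $\nabla h(x)-A$, $u_{\mathcal D}$ and $u_{\mathcal N}$ are $\mathcal O(\Delta)$. We first show that

$$\|d\|+\|\Pi'\xi\|+\Delta\|\Pi\xi\|=\mathcal O(\|\mathcal M(d,\xi)\|).\tag{2.15}$$

Otherwise there is a sequence with $z\to z^*$ along which the left side equals 1 and $\mathcal M(d,\xi)\to0$. Let $(d',\xi',\xi'')$ be a limit point of $(d,\Pi'\xi,\Delta\Pi\xi)$, and pass to the corresponding subsequence. The second block row gives $A^\top d'=\xi''$. These two vectors are orthogonal, so both vanish. Then $\nabla h(x)\Pi\xi=\mathcal O(\Delta\|\Pi\xi\|)\to0$, and the first block row gives $H^*d'+A\xi'=0$. By A3, $d'=0$, and then $\xi'=0$. This is a contradiction.

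For step (a), put

$$\vartheta_l=\|x^l-x^*\|+\|\Pi'(\lambda^l-\lambda^*)\|,\qquad \lambda^l_*=\lambda^*+\Pi(\lambda^l-\lambda^*).$$

Note that $S(x^*,\lambda_*^l)=0$. Suppose that $\vartheta_l$ and $\|(x^l,\lambda^l)-(x,\lambda)\|$ are $\mathcal O(\Delta)$, as they are for $l=0$. Then $S'=\mathcal M+\mathcal O(\Delta)$ on the segment from $(x^l,\lambda^l)$ to $(x^*,\lambda_*^l)$, so

$$\mathcal M\,(x^{l+1}-x^*,\ \lambda^{l+1}-\lambda^l_*)=\mathcal O(\Delta\vartheta_l).$$

By (2.15), $\vartheta_{l+1}=\mathcal O(\Delta\vartheta_l)$ and $\Pi(\lambda^{l+1}-\lambda^l)=\mathcal O(\vartheta_l)$. The supposition thus holds for $l+1$, and we obtain

$$\vartheta_2=\mathcal O(\Delta^3),\qquad\lambda^2-\lambda=\mathcal O(\Delta).\tag{2.16}$$

For step (b), (2.15) bounds $Z$ and $\Pi'Y$. Since $\Delta Y=\nabla h(x)^\top Z$ and $\Pi\nabla h(x)^\top=\mathcal O(\Delta)$, the matrix $\Pi Y$ is bounded too. Moreover,

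$$G=Z^\top\big(H+\Delta^{-1}\nabla h(x)\nabla h(x)^\top\big)Z.$$

So (2.1) and (2.8) verify the hypotheses of Lemma 2.6. The vectors $y=Zs$ and $\xi=\Pi'Ys$ satisfy

$$H^*y+A\xi-Js=\mathcal O(\|z-z^*\|),\qquad A^\top y=\mathcal O(\Delta),\qquad J^\top y-s^{-1}=\mathcal O(\Delta).$$

Subtract (2.6) and apply (2.2) with $\Gamma=\operatorname{diag}(1/(s_is_i^*))$. This gives $(y,\xi,s,0)=\omega^*+\mathcal O(\|z-z^*\|)$.

Finally, $T_{\sqrt\nu}^{-1}(z^\circ-z^*)$ differs from $(y,\xi,s,0)$ by at most

$$\vartheta_2/\sqrt\nu+\|\Pi(\lambda^2-\lambda^*+\sqrt\nu\,Ys)\|.$$

By (2.16) and $\sqrt\nu\ge\Delta^2$, this is $\mathcal O(\|z-z^*\|+\sqrt\nu)$. □

**LEMMA 2.10.** *Procedure II returns an interior point with*

$$\widehat z-\bar z=\mathcal O(\tau^2),\qquad Q'(\widehat z-z^*)=\mathcal O(\sqrt\nu),\qquad V(\widehat x)=\mathcal O(\min\{\nu,\tau^4\}).$$

*In particular, (2.14) holds with $K=1$.*

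*Proof.* If $\nu>\mu$, then $\sqrt\mu<\sqrt\nu=\Delta^2$. In that case $\Delta=\mathcal O(\tau+\sqrt\mu)=\mathcal O(\tau+\Delta^2)$, so $\Delta=\mathcal O(\tau)$. Hence

$$\nu=\mu\quad\text{or}\quad\nu=\mathcal O(\tau^4).\tag{2.17}$$

We claim that $T_{\sqrt\nu}^{-1}(z^\circ-z(\nu))=\mathcal O(\sqrt\tau)$. If $\delta\le\mu$, this follows from (2.9), because $\delta/\sqrt\mu\le\sqrt\delta$. If $\delta>\mu$, then $\mu=\mathcal O(\tau)$, and the claim follows from Lemmas 2.3 and 2.9 with (2.7) and (2.17).

Newton's method is invariant under nonsingular affine changes of the variables and linear changes of the equations. Step (c) is therefore Newton's method for $\Psi_{\sqrt\nu}$. By Lemma 2.3 its iterates stay in $\mathcal W$, with successive scaled errors $\mathcal O(\tau)$, $\mathcal O(\tau^2)$ and $\mathcal O(\tau^4)$. This gives the second estimate and $\widehat z-z(\nu)=\mathcal O(\tau^4)$. By (2.7) and (2.17), $z(\nu)-\bar z=\mathcal O(\tau^2)$, which gives the first estimate.

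The last Newton step, from $z'$ to $\widehat z$, changes $x$ by $\mathcal O(\sqrt\nu\,\tau^2)$. It changes each $u_i$, $i\in\mathcal P\cup\mathcal D$, by a factor $1+\mathcal O(\tau^2)$. Since the step satisfies the linearized equations, Taylor's theorem gives $g(\widehat x)=\mathcal O(\nu\tau^4)$ and

$$c_i(\widehat x)=\frac{\nu}{\widehat u_i}\big(1+\mathcal O(\tau^4)\big)=c_i(x(\nu))\big(1+\mathcal O(\tau^4)\big)>0,\qquad i\in\mathcal P\cup\mathcal D.$$

For $i\in\mathcal N$, we have $c_i(\widehat x)>0$ by continuity and

$$\widehat u_i=\nu\,\frac{c_i(x')-\nabla c_i(x')^\top(\widehat x-x')}{c_i(x')^2}>0.$$

So $\widehat z$ is interior.

It remains to apply Lemma 2.5. Both $\|\widehat x-\bar x\|^2$ and $\|g(\widehat x)\|$ are $\mathcal O(\min\{\nu,\tau^4\})$. Let $i\in\mathcal P\cup\mathcal D$. If $\nu=\mu$, then $\mu\chi(c_i(\widehat x)/\bar c_i)=\mathcal O(\nu\tau^8)$. If $\nu>\mu$, then (2.7) shows that $c_i(\widehat x)/\bar c_i$ is bounded away from zero and is $\mathcal O(\nu/\mu)$. The same term is then $\mathcal O(\nu)$, and $\nu=\mathcal O(\tau^4)$. □

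We now define a *local step* from an interior point $z$. Compute $\widehat z$ by Procedure II or, if the multiplier is unique, by either procedure. Then set

$$z^+=\begin{cases}(\widehat x,\widehat u,\widehat v)&\text{if }c(\widehat x)>0\text{ and }\Phi_{\mu,r}(\widehat x)\le\Phi_{\mu,r}(x),\\ (x,\widehat u,\widehat v)&\text{otherwise.}\end{cases}\tag{2.18}$$

If $\delta=0$, we put $z^+=\widehat z=z$.

**THEOREM 2.11.** *Let Assumption A hold and $\|v^*\|<r_1\le r_2$. There are $\rho,\bar\mu,C>0$ such that the following holds for all $\mu\in(0,\bar\mu]$, all $r\in[r_1,r_2]$ and all interior $z$ with $\|z-z(\mu)\|\le\rho$.*

*(i) The local step is well defined and satisfies (1.3).*

*(ii) For each $\sigma\in(0,1)$ there is a constant $K_\sigma$, independent of $\mu$, $r$ and $z$, such that $\|x-x(\mu)\|\ge K_\sigma\|z-z(\mu)\|^2$ implies $z^+=\widehat z$ and*

$$\Phi_{\mu,r}(x)-\Phi_{\mu,r}(x^+)\ge\sigma\big(\Phi_{\mu,r}(x)-\Phi_{\mu,r}(x(\mu))\big).$$

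*Proof.* By (2.7), small $\rho$ and $\bar\mu$ place $z$ in the neighborhood of $z^*$ required by the lemmas. If $\delta=0$, then $z=\bar z$ by Lemma 2.4, and there is nothing to prove. Otherwise let $\tau_x\ge K_\sigma\tau^2$ with $K_\sigma\ge K$. By (2.14) and Lemma 2.5, $c(\widehat x)>0$ and

$$\frac{V(\widehat x)}{V(x)}=\mathcal O\big(\tau\,\tau_x^{-1/2}\big)=\mathcal O\big(K_\sigma^{-1/2}\big).$$

This is at most $1-\sigma$ for large $K_\sigma$, which proves (ii).

Lemmas 2.8 and 2.10 give $\widehat u>0$ and $\widehat z-\bar z=\mathcal O(\tau^2)$. If $\widehat x$ is rejected in (2.18), then $\tau_x<K_{1/2}\tau^2$ by (ii). So $z^+-\bar z=\mathcal O(\tau^2)$ in both cases. Interiority and monotonicity follow from (2.18). □

## 3. Local analysis for the overall algorithm.

Theorem 2.11 imposes no relation between $\mu$ and the barrier parameter for which $z$ was computed. To use this, enlarge $C$ so that it is also a Lipschitz constant of $\mathcal R_\mu$ near $z^*$; such a constant does not depend on $\mu$. Then reduce $\rho$ and $\bar\mu$ so that $C\rho\le\frac12$ and $\|z(\mu)-z^*\|\le\rho/2$ for $\mu\le\bar\mu$.

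**THEOREM 3.1.** *In the setting of Theorem 2.11, let $z^0$ be interior with $\|z^0-z(\mu)\|\le\rho$. This holds for every $\mu\le\bar\mu$ if $\|z^0-z^*\|\le\rho/2$. Then successive local steps $z^1,z^2,\dots$ satisfy*

$$\|\mathcal R_\mu(z^k)\|\le C\|z^k-z(\mu)\|\le2^{-2^k},\qquad \|z^k-z^*\|=\mathcal O\big(\|z^0-z^*\|^2+\sqrt\mu\big),$$

*uniformly in $k\ge1$.*

*Proof.* By induction, the iterates stay within $\rho$ of $z(\mu)$ and

$$C\|z^k-z(\mu)\|\le\big(C\|z^0-z(\mu)\|\big)^{2^k}.$$

This gives the first bound. It also gives $\|z^k-z(\mu)\|\le C\|z^0-z(\mu)\|^2$, and the second bound follows from (2.7). □

If $\mu$ is small relative to the current residual, one step squares that residual.

**THEOREM 3.2.** *In the setting of Theorem 2.11, let $z$ be interior and sufficiently close to $z^*$, and let $0<\mu\le\Delta^4$. Then $\|F_0(z^+)\|+\|\mathcal R_\mu(z^+)\|=\mathcal O(\Delta^2)$.*

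*Proof.* Near $z^*$ we have $\|\mathcal R_\mu\|=\mathcal O(\|F_0\|+\mu)$. By Lemma 2.2 it suffices to show that $Q'(z^+-z^*)=\mathcal O(\Delta^2)$. If the multiplier is unique, then $z-z^*=\mathcal O(\Delta)$ and Theorem 3.1 applies.

For Procedure II we have $\nu\le\Delta^4$, so Lemma 2.10 gives $Q'(\widehat z-z^*)=\mathcal O(\Delta^2)$. If $\widehat x$ is rejected, then

$$\gamma\|x-\bar x\|^2\le V(x)<V(\widehat x)=\mathcal O(\Delta^4).$$

With (2.7), this gives $x-x^*=\mathcal O(\Delta^2)$ as well. □

## 4. Algorithm and convergence.

We now combine the local step with the line search method of [6], using a safeguard of watchdog type [3].

### 4.1. Algorithm.

The index sets are computed from (2.4) at the start of every local step. Far from a solution, the step is declared *undefined* in any of these cases:

- it meets a singular matrix or a zero denominator;
- the matrix $G$ is not positive semidefinite;
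- problem (2.11) is not solved within $\lceil|\log_2\kappa|\rceil$ damped Newton steps.

By Section 2, none of these occurs when $\rho$ and $\bar\mu$ are small. Procedure II may always be used. In the local theorems, Procedure I is allowed only if the multiplier at $x^*$ is unique.

**Algorithm 4.1.**

*Initial data:* an interior point $z_0$, a penalty parameter $r>0$, and the remaining data of [6, Algorithm 3.1]. Set $j\leftarrow0$.

**Step 1. New barrier problem.** Choose $\mu=\mu_{j+1}>0$ and $\epsilon=\epsilon_{j+1}\in(0,\frac14]$. Set $z\leftarrow z_j$.

**Step 2. Local phase.** Set $z^0\leftarrow z$ and $\widehat r\leftarrow\max\{r,\|v\|+1\}$. For $k=1,2,\dots$, compute $z^k$ by a local step from $z^{k-1}$ with penalty parameter $\widehat r$, and apply these tests in order.

- If the step is undefined, go to Step 3.
- If $\|\mathcal R_\mu(z^k)\|\le\epsilon$, set $z\leftarrow z^k$ and go to Step 4.
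- If $\|\mathcal R_\mu(z^k)\|>2^{-k}$, go to Step 3.

**Step 3. Line search iteration.** Discard the points of the local phase. Update $z$ and $r$ by one inner iteration of [6, Algorithm 3.1], stopping if it reports failure of the MFCQ. If $\|\mathcal R_\mu(z)\|>\epsilon$, go to Step 2.

**Step 4. Outer update.** Set $z_{j+1}\leftarrow z$ and $j\leftarrow j+1$, and go to Step 1.

**PROPOSITION 4.1.** *Every local phase ends after at most $\lceil\log_2(1/\epsilon)\rceil$ local steps.*

*Proof.* Once $2^{-k}\le\epsilon$, one of the three tests must hold. □

### 4.2. Global convergence.

The next result does not use Assumption A.

**THEOREM 4.2.** *(i) If Step 4 is never reached for some barrier problem, then the values of $z$ and $r$ generated for it are those of the inner algorithm of [6] with the same starting data.*

*(ii) If Step 4 is reached infinitely often and $\mu_j,\epsilon_j\to0$, then every limit point of $\{x_j\}$ is feasible and is either a KKT point or a Fritz John point at which the MFCQ fails.*

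*Proof.* In case (i) every local phase is discarded, and a discarded phase changes none of the data used in Step 3.

In case (ii) the points $z_j$ are interior and $\mathcal R_0(z_j)\to0$. Let $x_j\to x'$ along a subsequence. Then $x'$ is feasible. If the multipliers have a bounded subsequence, $x'$ is a KKT point. Otherwise divide the first two blocks of $\mathcal R_0(z_j)$ by $\|(u_j,v_j)\|$ and pass to a limit. This gives $(u,v)\ne0$ with $u\ge0$, $u_ic_i(x')=0$ and $\nabla c(x')u=\nabla g(x')v$, so the MFCQ fails at $x'$. □

By part (i), the analysis of nonterminating inner iterations in [5] and [6, Section 4.2] carries over unchanged, under the assumptions made there.

### 4.3. Fast local convergence.

The following two theorems strengthen Theorems 4.7 and 4.8 of [6], respectively.

**THEOREM 4.3.** *Let Assumption A hold and let $\bar r>0$. There are $\rho,\bar\mu,C>0$ with the following property. Suppose Step 2 is entered with $\mu\le\bar\mu$, $r\le\bar r$ and $\|z-z(\mu)\|\le\rho$. Then the local phase is not discarded, its iterates are interior, $\Phi_{\mu,\widehat r}(x^k)$ is nonincreasing, and*

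$$\|z^{k+1}-z(\mu)\|\le C\|z^k-z(\mu)\|^2.$$

*The phase reaches Step 4 after at most $\lceil\log_2\log_2(1/\epsilon)\rceil$ local steps. If the test with $\epsilon$ is omitted, $z^k$ converges Q-quadratically to $z(\mu)$.*

*Proof.* For small $\rho$ and $\bar\mu$, the parameter $\widehat r$ lies between $r_1=\|v^*\|+\frac12$ and $r_2=\max\{\bar r,\|v^*\|+2\}$. So Theorems 2.11 and 3.1 apply. They give $\|\mathcal R_\mu(z^k)\|\le2^{-2^k}\le2^{-k}$, and all the claims follow. □

**THEOREM 4.4.** *Suppose Algorithm 4.1 generates an infinite sequence $\{z_j\}$, the parameter $r$ stays bounded, and*

$$\mu_{j+1}\le\|F_0(z_j)\|^4\quad\text{for all large }j.\tag{4.1}$$

*If $\{z_j\}$ has a limit point $z^*$ satisfying Assumption A, then $z_j\to z^*$ and*

$$\|z_{j+1}-z^*\|=\mathcal O(\|z_j-z^*\|^2).$$

*If in addition $\epsilon_{j+1}=\min\{2^{-j-2},\|F_0(z_j)\|\}$, then for all large $j$ the outer iteration consists of a single local step.*

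*Proof.* Put $\Delta_j=\|F_0(z_j)\|$, and let $j$ be large with $z_j$ close to $z^*$. By (4.1), $\sqrt{\mu_{j+1}}\le\Delta_j^2=\mathcal O(\|z_j-z^*\|^2)$. Theorem 4.3 shows that the first local phase succeeds. It takes at least one step, so Theorem 3.1 gives $\|z_{j+1}-z^*\|\le C'\|z_j-z^*\|^2$ with $C'$ independent of $j$. Starting from an index at which also $C'\|z_j-z^*\|\le\frac12$, induction proves the first claim.

Consequently $\Delta_j=o(2^{-j})$, so the stated rule gives $\epsilon_{j+1}=\Delta_j$ for large $j$. By Theorem 3.2 the first local step has residual $\mathcal O(\Delta_j^2)$, which is eventually at most $\epsilon_{j+1}$. □

When the multiplier is not unique, A2 restricts the dual part of $z^*$. If one chooses $\mu_j\to0$ and $\epsilon_j=o(\mu_j)$, the outer iterates themselves supply the sequence required in A2 at each of their limit points.

## 5. Examples and conclusion.

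The examples are worked analytically. The first shows that the step of [6] has to be changed if the radius is to be independent of $\mu$.

**Example 1.**

$$\min\ x_2\quad\text{s.t.}\quad c(x)=x_2-x_1^2\ge0.$$

The standard assumptions hold, with $x(\mu)=(0,\mu)$ and $u(\mu)=1$. Start at $x=(a,a^2+\mu)$ and $u=1$, where $a>0$ is small and fixed. With the exact Hessian, the three linear systems of [6] coincide. Whenever $u=1$ they give the multiplier estimate 1 and a step $d$ with $d_1=-x_1$ and

$$c(x+td)=(1-t)c(x)+t\mu-t^2x_1^2.$$

If $0<c(x)\le\mu$, every admissible $t\in(0,1]$ therefore satisfies $|tx_1|<\sqrt\mu$ and preserves $0<c\le\mu$. The dual update [6, (4.9)] keeps $u=1$. Thus the method needs at least $a/(2\sqrt\mu)$ iterations to halve $x_1$. In contrast, one local step with Procedure I gives $x^+=(0,\mu+\pi)$ and $u^+=1$, where $\pi=\mathcal O(a^{5/2})$ uniformly in $\mu$.

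The second example shows the degeneracy allowed by Assumption A.

**Example 2.**

$$\min\ \tfrac12x_1^2+x_2\quad\text{s.t.}\quad x_2\ge0,\quad x_2-x_1^2\ge0,\quad x_1\ge0.$$

The multipliers at $x^*=0$ are $(1-b,b,0)$ with $b\in[0,1]$. The active gradients are dependent, and no multiplier is strictly complementary. The system (1.1) has the interior solution

$$x(\mu)=\Big(\sqrt{\tfrac{\mu}{1+2b}},\ \tfrac{\mu}{1-b}\Big),\qquad u(\mu)=\big(1-b,\ b,\ \sqrt{(1+2b)\mu}\big),\qquad b=\tfrac{1+\sqrt{21}}{10}.$$

Assumption A holds at its limit, since $H^*=\operatorname{diag}(1+2b,0)$ and $A^\top d=0$ means $d_2=0$.

Even the MFCQ may fail. For $\min x^2$ subject to $x\ge0$ and $x^2\ge0$, one finds $x(\mu)=\sqrt{3\mu/2}$, $u^*=(0,\frac23)$ and $H^*=\frac23$. Assumption A holds again.

The last example shows that A3 cannot be replaced by the ordinary second-order sufficient condition, even with independent active gradients.

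**Example 3.**

$$\min\ (x_1-x_2-x_3)^2+x_2x_3+\varepsilon(x_2^2+x_3^2)\quad\text{s.t.}\quad x\ge0.$$

For $\varepsilon>0$ the objective is a quadratic form that is positive at every nonzero $x\ge0$. So the ordinary condition holds at $z^*=0$. The barrier function for $\mu=1$ has a minimizer $y$, and by homogeneity $\sqrt\mu\,y$ is a minimizer for every $\mu$.

On the plane $x_2=x_3$, the barrier function for $\mu=1$ has a lower bound independent of $\varepsilon$. At $(\varepsilon^{-1/2},\varepsilon^{-1/2},\varepsilon^{1/2})$ its value is $2+\varepsilon+\varepsilon^2+\frac12\ln\varepsilon$. For small fixed $\varepsilon$ it follows that $y_2\neq y_3$, and exchanging these coordinates gives a second minimizer. Hence (1.1) has two interior solutions within $\mathcal O(\sqrt\mu)$ of $z^*$. No iteration that leaves solutions of (1.1) fixed can satisfy (1.3) with $\rho$ and $C$ independent of $\mu$.

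In summary, under Assumption A and with a bounded penalty parameter, the modified ℓ₂-penalty method solves all barrier subproblems with small $\mu$ Q-quadratically from one fixed neighborhood, with one rate constant. The local steps keep the iterates interior and the merit function monotone. The results concern exact arithmetic, and we have not tested the method numerically. We do not know whether one factorization per step suffices when the multiplier is not unique.
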